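# SHORT PROOFS OF THE RELATIONS BETWEEN GALERKIN AND NORM-MINIMIZING RESIDUALS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cullum and Greenbaum expressed the residual norm of a Galerkin method, at each step where its iterate exists, in terms of two consecutive norms minimized by the companion method. For real symmetric matrices they extended this relation, with error terms, to finite precision arithmetic. Short proofs of both results are given. The exact relation follows from one inner product, evaluated at two vectors. The finite precision relation follows from an identity for the length of the MINRES residual, which replaces both Greenbaum's enlarged matrix and the componentwise comparison with it. As in the original analysis, the Lanczos vectors are taken to have unit length, and the errors made in forming the iterates enter as parameters. The Lanczos process enters the error bounds through its tridiagonal matrix, the defects of its recurrence, and the inner products of consecutive vectors.

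**Key words.** GMRES, Arnoldi, QMR, MINRES, Lanczos algorithm, finite precision arithmetic

**AMS subject classifications.** 65F10, 65G50

## 1. Introduction.

Many Krylov methods for a nonsingular linear system $Ax=b$ come in pairs. The Galerkin member solves a small Hessenberg system, and the norm-minimizing member solves a least squares problem with one more row. Building on Brown [1], Freund [7], and Freund and Nachtigal [8], Cullum and Greenbaum [5] showed that the residuals $\check\nu_k$ and $\nu_k$ of these two small problems satisfy

$$\|\check\nu_k\|=\frac{\|\nu_k\|}{\sqrt{1-(\|\nu_k\|/\|\nu_{k-1}\|)^2}} \tag{1}$$

when the Hessenberg matrix is nonsingular and $\nu_{k-1}\neq0$. This is Theorem 1 of [5]. Theorems 2 and 3 there apply it in exact arithmetic to Arnoldi/GMRES and BCG/QMR. Theorem 4 extends it to Lanczos/MINRES for real symmetric $A$ in finite precision arithmetic. We prove all four theorems and keep their numbers.

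The proof of (1) in [5] factors both small matrices and computes an entry of an inverse from explicit formulas for the Givens rotations. Other derivations use residual smoothing [17] or angles between subspaces [6]. The closest to ours is [10, Thm. 3.12], restated in [3, Thm. 2.2], where both norms are expressed through a recursively computed left null vector of the extended Hessenberg matrix. It is also classical that $\nu_k$ is parallel to the last row of the product of the rotations [13, 14]. We take the inner product of this row with both residuals. This gives (1) and the sine and cosine formulas together, with no inverse, no second factorization, and no division by subdiagonal entries. These ingredients are known, and the saving over the shortest earlier arguments is modest.

The large saving is in finite precision, where most of the work in [5] lies. That proof invokes Greenbaum's theorem [9] that the computed tridiagonal matrix comes from an exact Lanczos run on a larger matrix with nearby eigenvalues. Five lemmas then compare the two runs, the last two of them eigenvector by eigenvector. Chen [2] has recently given a much simpler construction of such a matrix, but the residuals of the two runs would still have to be compared.

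Our proof needs neither the construction nor the comparison. It starts from an elementary commutator relation of Paige [11, eq. (22)] (see also [2, Lemma 3.4]), which we reprove. Paige evaluated the commutator on eigenvectors of the tridiagonal matrix [12]. We evaluate it between the least squares residual and the least squares solution, and obtain exactly the change in the squared length of the residual caused by loss of orthogonality. This identity, (9) below, is to our knowledge new. The effect it explains has been observed numerically [4]. The principle that local orthogonality can sustain an exact arithmetic formula was used for conjugate gradients by Strakoš and Tichý [16].

In §2 we prove (1), and in §3 we apply it to the two nonsymmetric pairs. In §4 we prove the finite precision relation. Its error terms are the same numbers as in [5]. Our estimate of the MINRES term uses different quantities, and the two estimates are compared at the end of that section. All matrices are real, and $\|\cdot\|$ is the Euclidean or spectral norm.

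## 2. Hessenberg systems and least squares problems.

Let $H_k$, $k=1,2,\ldots,$ be the leading $k\times k$ blocks of an upper Hessenberg matrix, and let $H_k^{(e)}$ be the leading $(k+1)\times k$ blocks. Let $Q_k$ be the product of the Givens rotations that reduce $H_k^{(e)}$ to upper triangular form:

$$Q_0=(1),\qquad Q_k=\begin{pmatrix}I_{k-1}&&\\&c_k&-s_k\\&s_k&c_k\end{pmatrix}\begin{pmatrix}Q_{k-1}&\\&1\end{pmatrix},\qquad c_k^2+s_k^2=1 .$$

Thus the last row of $Q_kH_k^{(e)}$ is zero.

Fix $\beta>0$. Let $y_k$ minimize $\|\beta e_1-H_k^{(e)}y\|$ and, if $H_k$ is nonsingular, let $\check y_k$ solve $H_ky=\beta e_1$. Put

$$\nu_k=\beta e_1-H_k^{(e)}y_k,\qquad \check\nu_k=\beta e_1-H_k^{(e)}\check y_k,\qquad \nu_0=(\beta).$$

**THEOREM 1.** *Let $H_k^{(e)}$ have rank $k$, as it does whenever $H_k$ is nonsingular. Then*

$$\|\nu_k\|=\beta|s_1\cdots s_k|. \tag{2}$$

*The matrix $H_k$ is nonsingular if and only if $c_k\ne0$, and in that case*

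$$\|\check\nu_k\|=\beta|s_1\cdots s_k|/|c_k|. \tag{3}$$

*If $c_k\neq0$, then* (1) *holds provided $\nu_{k-1}\neq0$, and*

$$\left(\frac{\|\nu_k\|}{\|\check\nu_k\|}\right)^2+\left(\frac{\|\nu_k\|}{\|\nu_{k-1}\|}\right)^2=1 \tag{4}$$

*holds provided $\nu_k\ne0$.*

The two provisos only exclude division by zero.

*Proof.* The last row of $Q_k$ is $q_k^T=(s_kq_{k-1}^T,\ c_k)$, so it begins with $s_1\cdots s_k$ and ends with $c_k$. This unit vector spans the left null space of $H_k^{(e)}$. Hence the first $k$ rows of $H_k^{(e)}$ are dependent exactly when $c_k=0$, and

$$q_k^T(\beta e_1-H_k^{(e)}y)=\beta s_1\cdots s_k\qquad\text{for every }y.$$

For $y=y_k$ the vector in parentheses is a multiple of $q_k$, by the normal equations, and we get (2). For $y=\check y_k$ it is a multiple of $e_{k+1}$, and we get (3).

Since $H_{k-1}^{(e)}$ also has full column rank, (2) holds at step $k-1$. The two ratios in (4) are therefore $|c_k|$ and $|s_k|$, and (1) and (4) follow. □

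## 3. Exact arithmetic, Arnoldi/GMRES and BCG/QMR.

Let $A$ be nonsingular, $r_0=b-Ax_0\neq0$, and $\beta=\|r_0\|$. Suppose that the Arnoldi process, or the nonsymmetric Lanczos process with or without look-ahead, has completed $k$ steps. It has then produced independent unit vectors $v_1=r_0/\beta,\ldots,v_k$ satisfying

$$AV_k=V_{k+1}H_k^{(e)},\qquad V_j=(v_1,\ldots,v_j),$$

with $h_{j+1,j}\ne0$ for $j<k$. The vector $v_{k+1}$ has unit length unless $h_{k+1,k}=0$, in which case it plays no role.

The matrix $H_k^{(e)}$ has rank $k$ because $AV_k$ does. Also $\nu_{k-1}\neq0$, because $(e_1,H_{k-1}^{(e)})$ is triangular with nonzero diagonal. For every $y$,

$$b-A(x_0+V_ky)=V_{k+1}(\beta e_1-H_k^{(e)}y). \tag{5}$$

With the Arnoldi process, $y=\check y_k$ gives the Arnoldi residual $r_k^A$, and $y=y_k$ gives the GMRES residual $r_k^G$.

**THEOREM 2.** *In exact arithmetic, at a step with $c_k\neq0$,*

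$$\|r_k^A\|=\frac{\|r_k^G\|}{\sqrt{1-(\|r_k^G\|/\|r_{k-1}^G\|)^2}}.$$

*Proof.* The Arnoldi vectors are orthonormal, so by (5) the three norms are those in (1). □

With the Lanczos process, $y=\check y_k$ gives the BCG residual $r_k^B$. The QMR quasi-residual for the same process is, by definition, $z_k^Q=\nu_k$.

**THEOREM 3.** *In exact arithmetic, at a step with $c_k\neq0$,*

$$\|r_k^B\|=\frac{\|z_k^Q\|}{\sqrt{1-(\|z_k^Q\|/\|z_{k-1}^Q\|)^2}}.$$

*Proof.* Since $\check\nu_k$ is a multiple of $e_{k+1}$, equation (5) gives $\|r_k^B\|=\|\check\nu_k\|$. Apply (1). □

## 4. Finite precision arithmetic, real symmetric problems.

### 4.1. The computed quantities.

We use the model of [5, §6], omitting tildes. The matrix $A$ is symmetric, the computed Lanczos vectors $v_1,\ldots,v_{k+1}$ have unit length, $r_0=\beta v_1$, and

$$AV_k=V_{k+1}T_k^{(e)}+F_k,\qquad F_k=(f_1,\ldots,f_k). \tag{6}$$

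Here $T_k$ is symmetric tridiagonal, and the subdiagonal entries $\rho_2,\ldots,\rho_{k+1}$ of $T_k^{(e)}$ are positive. In particular, the smallest singular value $\sigma_k$ of $T_k^{(e)}$ is positive.

Define $y_k,\check y_k,\nu_k,\check\nu_k$ as in §2, with $T$ in place of $H$. The computed Lanczos and MINRES iterates are

$$x_k^L=x_0+V_k\check y_k+g_k^L,\qquad x_k^M=x_0+V_ky_k+g_k^M .$$

The vectors $g_k^{L,M}$ collect the errors made in solving the small problems and forming the iterates. They depend on the implementation [15] and, as in [5], are left as parameters. By (6), the true residuals are

$$r_k^L=V_{k+1}\check\nu_k-(F_k\check y_k+Ag_k^L),\qquad r_k^M=V_{k+1}\nu_k-(F_ky_k+Ag_k^M). \tag{7}$$

We measure the local errors of the process by

$$\tau_k=\max_{1\le j\le k}\ \max\{\|f_j\|,\ \rho_{j+1}|v_j^Tv_{j+1}|\}.$$

The proofs below hold for any value of $\tau_k$. For the standard implementation it is of roundoff size [11]. Specifically, suppose that matrix-vector products, inner products, vector updates, and normalizations have normwise relative accuracy $\epsilon\le1/(100k)$. Then, with the vectors rescaled to exactly unit length, $\tau_k\le p(k)\,\epsilon\|A\|$ for a fixed polynomial $p$ [2, Lemma 5.1]. Nothing is assumed about $v_i^Tv_j$ for $|i-j|>1$.

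### 4.2. The residual relation.

In view of (7), the task is to compare $\|V_{k+1}\nu_k\|$ with $\|\nu_k\|$. Write

$$\Gamma=V_{k+1}^TV_{k+1}=I+U+U^T,$$

with $U$ strictly upper triangular. Let $S$ be the symmetric tridiagonal matrix of order $k+1$ whose first $k$ columns are $T_k^{(e)}$ and whose last diagonal entry is zero. Put $C=SU-US$.

**LEMMA 1** (Paige [11]). *The matrix $C$ is upper triangular, and $|C_{ij}|\le2\tau_k$ for $i\le j\le k$.*

*Proof.* The product of a tridiagonal and a strictly upper triangular matrix, in either order, is upper triangular. For $j\le k$,

$$C_{jj}=\rho_jv_{j-1}^Tv_j-\rho_{j+1}v_j^Tv_{j+1},$$

the first term being absent if $j=1$.

For $i,j\le k$, equation (6) gives $v_i^TAv_j=(\Gamma S)_{ij}+v_i^Tf_j$, and the left side is symmetric in $i$ and $j$. Since $S\Gamma-\Gamma S=C-C^T$, it follows that $C_{ij}=v_i^Tf_j-v_j^Tf_i$ for $i<j\le k$. □

**LEMMA 2.** *Let $\hat y$ be $y_k$ with a zero appended. Then*

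$$\bigl|\,\|V_{k+1}\nu_k\|-\|\nu_k\|\,\bigr|\le4k\tau_k\min\left\{\|y_k\|,\ \frac{\sqrt k\,\|\nu_k\|}{\sigma_k}\right\}. \tag{8}$$

*More precisely,*

$$\|V_{k+1}\nu_k\|^2-\|\nu_k\|^2=2\,\nu_k^TC\hat y. \tag{9}$$

*Proof.* The left side of (9) is $2\nu_k^TU\nu_k$. Since $\nu_k=\beta e_1-S\hat y$ and the first column of $U$ is zero, $U\nu_k=-US\hat y$. By the normal equations only the last entry of $\nu_k^TS$ can be nonzero, and the last row of $U$ is zero, so $\nu_k^TSU=0$. Hence

$$\nu_k^TU\nu_k=\nu_k^T(SU-US)\hat y,$$

which is (9).

For (8) we may assume $\nu_k\ne0$. Let $\nu_k^{[j]}$ consist of the first $j$ entries of $\nu_k$. Divide (9) by $\|V_{k+1}\nu_k\|+\|\nu_k\|$ and apply Lemma 1 to each column of $C$. The left side of (8) is then at most

$$\frac{4\tau_k\sqrt k}{\|\nu_k\|}\sum_{j=1}^k\|\nu_k^{[j]}\|\,|y_k(j)|. \tag{10}$$

The sum is at most $\sqrt k\,\|\nu_k\|\,\|y_k\|$, which gives the first bound in (8).

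For the second bound, fix $j\le k$ and pad $\nu_{j-1}$ and $y_{j-1}$ with zeros where needed, taking $y_0=0$. The vector

$$\nu_{j-1}-\nu_k=T_k^{(e)}(y_k-y_{j-1})$$

is orthogonal to $\nu_k$, so its norm is at most $\|\nu_{j-1}\|$. The $j$th entry of $y_k-y_{j-1}$ is $y_k(j)$, and therefore $\sigma_k|y_k(j)|\le\|\nu_{j-1}\|$. Moreover, $\nu_k^{[j]}$ and $\nu_{j-1}$ both lie in the one-dimensional left null space of $T_{j-1}^{(e)}$, so

$$\|\nu_k^{[j]}\|\,\|\nu_{j-1}\|=|\nu_k^T\nu_{j-1}|=\|\nu_k\|^2 .$$

Each term of the sum in (10) is thus at most $\|\nu_k\|^2/\sigma_k$. □

Define

$$h_k^L=\|r_k^L\|-\|\check\nu_k\|,\qquad h_j^M=\|r_j^M\|-\|\nu_j\|\quad(0\le j\le k),$$

where $r_0^M=r_0$, so that $h_0^M=0$. These are the error terms of [5]. Indeed, the exact run used there has the same tridiagonal matrices and orthonormal vectors, so its residual norms are $\|\check\nu_k\|$ and $\|\nu_j\|$.

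**THEOREM 4.** *In the model of* §4.1, *let $T_k$ be nonsingular. Then*

$$\|r_k^L\|-h_k^L=\frac{\|r_k^M\|-h_k^M}{\sqrt{1-\bigl((\|r_k^M\|-h_k^M)/(\|r_{k-1}^M\|-h_{k-1}^M)\bigr)^2}}, \tag{11}$$

*where*

$$|h_k^L|\le\|F_k\|\,\|\check y_k\|+\|A\|\,\|g_k^L\| \tag{12}$$

*and, for $1\le j\le k$,*

$$|h_j^M|\le\|F_jy_j+Ag_j^M\|+4j\tau_j\min\left\{\|y_j\|,\ \frac{\sqrt j\,\|\nu_j\|}{\sigma_j}\right\}. \tag{13}$$

*If $0<\|r_k^M\|<\|r_{k-1}^M\|$, put $\theta=\|r_k^M\|/\|r_{k-1}^M\|$ and $\Delta=\max\{|h_k^M|,|h_{k-1}^M|\}$. Then, as $\Delta\to0$,*

$$\|r_k^L\|=\frac{\|r_k^M\|}{\sqrt{1-\theta^2}}-\frac{h_k^M-\theta^3h_{k-1}^M}{(1-\theta^2)^{3/2}}+h_k^L+O(\Delta^2), \tag{14}$$

*with an implied constant depending only on $\|r_k^M\|$ and $\|r_{k-1}^M\|$.*

*Proof.* The subdiagonal entries are nonzero, so $\nu_{k-1}\ne0$, and (11) is (1). Since $\check\nu_k$ is a multiple of $e_{k+1}$, we have $\|V_{k+1}\check\nu_k\|=\|\check\nu_k\|$, and (7) gives (12). Equation (7) and Lemma 2, both at step $j$, give (13).

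The function $\varphi(s,t)=(s^{-2}-t^{-2})^{-1/2}$ is smooth for $0<s<t$, with partial derivatives $(\varphi/s)^3$ and $-(\varphi/t)^3$. At $(s,t)=(\|r_k^M\|,\|r_{k-1}^M\|)$ these equal $(1-\theta^2)^{-3/2}$ and $-\theta^3(1-\theta^2)^{-3/2}$. The right side of (11) is $\varphi(s-h_k^M,\,t-h_{k-1}^M)$. Taylor's theorem gives (14) for $\Delta\le\frac14\min\{s,t-s\}$. □

### 4.3. Comparison with the original estimates.

Formula (14) is [5, eq. (72)], and (12) is [5, eq. (53)]. As in [5], the expansion is informative when the error terms are small relative to the residuals and $\theta$ is not too near one. The identity (11) and the bounds (12) and (13) need neither condition.

The bound (13) takes the place of [5, eq. (64)]. To compare them, let $\lambda$ be the smallest modulus of an eigenvalue of $A$, and let

$$\zeta=F_{k+1}\nu_k-A(F_ky_k+Ag_k^M).$$

To first order, the bound in [5] is $\|\zeta\|/\lambda$ plus a small multiple of the residual norm. That multiple involves $\lambda^{-2}$, $1/\rho_{k+2}$, the discrepancy between the eigenvector components of the two runs, and a bound $\xi$ on the distance from the eigenvalues of the enlarged matrix $\bar A$ to those of $A$.

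In that setting $\bar A\bar V_k=\bar V_{k+1}T_k^{(e)}$ with orthonormal columns, so $\sigma_k\ge\lambda-\xi$. For $\xi<\lambda$, (13) therefore gives

$$|h_k^M|\le\frac{\|\zeta\|}{\lambda}+\left(\frac{\|F_{k+1}\|}{\lambda}+\frac{4k^{3/2}\tau_k}{\lambda-\xi}\right)\|\nu_k\| .$$

The additive term is the same, and the rest is again a small multiple of the residual norm, now explicit in the local rounding errors. The two multiples are built from different quantities, and we do not claim that ours is smaller in every instance. Outside this comparison $\bar A$ is not needed. The first alternative in (13) involves no conditioning hypothesis, and $\sigma_k\ge1/\|T_k^{-1}\|$ covers the well-conditioned tridiagonal matrices considered in [5].

## 5. Conclusions.

Wherever the Galerkin iterate exists, its small residual and the least squares residual have the same inner product with the left null vector of the extended Hessenberg matrix. This accounts for the exact relations.

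For a real symmetric matrix and unit Lanczos vectors, loss of orthogonality changes the squared length of the MINRES residual term $V_{k+1}\nu_k$ by exactly $2\nu_k^TC\hat y$. Every entry of $C$ that occurs in this expression is a local rounding error. The finite precision relation thus follows directly from the computed recurrence.
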